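# Choosing the Judges Before the Rule: Near-Optimal Subsampling of Quantitative Relative Judgments for Every Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantitative Relative Judgment Aggregation (QRJA) is a family of aggregation rules, one for each loss function. We ask whether a small panel of judges, such as a few races from a long history, can be chosen before the loss is known. We show that it can, at almost no cost. To every nondecreasing loss $f$ we associate an explicit number $\kappa_f(\varepsilon)$, read off from a relaxed triangle inequality. For $n$ candidates and polynomially bounded weights, we compute in nearly-linear time one distribution over judges, without reference to any loss. A sample of $\widetilde O(n\kappa)$ judges from it preserves the objective to relative error $O(\varepsilon)$, simultaneously for all losses with $\kappa_f(\varepsilon)\le\kappa$ and bounded doubling constant. Conversely, even a summary designed for $f$ alone needs $\Omega(n\min\{n,\kappa_f(O(\varepsilon))\})$ bits. It follows that a loss admits nearly-linear subsamples at every accuracy exactly when it satisfies a Brezis–Lieb inequality. Every other loss needs $\Omega(n^2)$ judgments.

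## 1 Introduction

A quantitative relative judgment states that one candidate is better than another by a given amount. Xu, Zhang, Cheng and Conitzer [1] aggregate such judgments by choosing scores that minimize a total loss. They observe that a race can serve as a judge, supplying one judgment for each pair of contestants. Their model allows any loss function, and their experiments show that the choice matters: on one data set the absolute loss predicts considerably better than the squared loss.

They also show that for the loss $t^p$ with $1\le p\le 2$, an instance with $n$ candidates can be reduced to $\widetilde O(n)$ judgments. Jambulapati, Lee, Liu and Sidford [2] reach this size for a wider class of losses, which grow at least polynomially and at most quadratically. In both results the sampling probabilities are computed from the loss. An analyst who wants to compare rules, or a society that has yet to agree on one, needs to work in the opposite order.

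> *Can the judges be chosen before the rule? For which rules is this possible, and how many judges does each rule need?*

**Our Contributions.** **(1)** We give one distribution over judges whose samples are valid for all losses of a given complexity at once (Theorem 1). The losses may be non-convex, bounded, discontinuous or superquadratic, and each race is kept or dropped as a whole. **(2)** We prove a matching lower bound for each individual loss, even against arbitrary data structures (Theorem 2). The bounds match up to polylogarithmic factors and a constant factor in $\varepsilon$, until they reach $n^2$. **(3)** For a fixed loss we remove all dependence on the weights and the number of judgments (Theorem 3). This classifies the nondecreasing losses that admit nearly-linear subsamples (Corollary 4).

## 2 Motivating Examples

Three small instances show what an answer has to account for.

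**Example 1.** A sample that suits one rule can fail for another. Suppose Alice and Bob have the following record.

| Number of races | $m/2$ | $m/2$ | $1$ |
|---|---|---|---|
| Alice's margin over Bob | $+1$ | $-1$ | $\sqrt m$ |

Dropping the last race changes the $\ell_1$ loss of every score vector by a fraction $O(m^{-1/2})$. At equal scores, however, that race carries almost all of the $\ell_4$ loss.

**Example 2.** Convexity does not make subsampling possible. Let $f(t)=\max\{0,t-1\}$, and suppose every pair of candidates has tied once. Give Alice score $1$, Bob score $-1$, and everyone else $0$. Only the judgment between Alice and Bob has positive loss, so it must be kept. The same holds for every pair.

**Example 3.** The growth rate of the loss does not settle the question either. Let $f(t)=t+\mathbf 1[t>1]$, which lies between $t$ and $2t$, and use the same instance. A sparse sample keeps few of the judgments involving some candidate, say Alice. Give her score $1$ and everyone else $0$, and then lower her unsampled opponents very slightly. The true loss nearly doubles, while the sampled loss barely moves.

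In the last two examples, a perturbation that is cheap by itself greatly changes the cost of an existing error. We will see that this is the only obstacle.

## 3 Problem Formulation

An *instance* has $n$ candidates and a set $E$ of $m\ge2$ judgments $e=(a_e,b_e,y_e)$, with $a_e\ne b_e$ and weights $w_e>0$. We ignore candidates who appear in no judgment, so $n\le 2m$. The set $E$ is partitioned arbitrarily into *judges*. Let $\nu$ be the number of intervals $[2^i,2^{i+1})$ that contain a weight. Thus $\nu=1$ for unit weights, and $\nu=O(\log m)$ for polynomially bounded weights.

A *loss* is a nondecreasing function $f:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ with $f(0)=0$ and $f\not\equiv0$. We write $f(t)$ for $f(|t|)$. QRJA minimizes, over $x\in\mathbb R^n$,
$$\mathrm{cost}_f(x)=\sum_{e\in E}w_e\,f(r_e(x)),\qquad r_e(x)=x_{a_e}-x_{b_e}-y_e .$$

**Definition 1 (Sparsifier).** Weights $\tilde w\in\mathbb R^E_{\ge0}$ form an *$\varepsilon$-sparsifier for $f$* if the resulting objective satisfies $|\widetilde{\mathrm{cost}}_f(x)-\mathrm{cost}_f(x)|\le\varepsilon\,\mathrm{cost}_f(x)$ for all $x$. Its *size* is the number of nonzero weights.

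An optimal solution of a sparsifier is $\frac{1+\varepsilon}{1-\varepsilon}$-approximate for the original instance. This remains true if further judgments or constraints are added to both.

**Definition 2 (Complexity of a Loss).** For $0<\delta\le1$, let $C_f(\delta)$ be the least $C\ge1$ such that
$$f(t+s)\le(1+\delta)f(t)+C f(s)\quad\text{for all real } s,t, \tag{1}$$
and let $C_f(\delta)=\infty$ if there is none. Define
$$\kappa_f(\varepsilon)=\frac1{\varepsilon^2}\,\sup_{\varepsilon\le\delta\le1}\delta\,C_f(\delta).$$

Here are some values, for small $\varepsilon$.

| Loss | $\kappa_f(\varepsilon)$ |
|---|---|
| Any $f$ with $\sqrt f$ subadditive, e.g. $t^p$ for $p\le2$, Huber, $\min\{t^2,1\}$, $\log(1+t)$, $\mathbf 1[t>0]$, $\lceil t\rceil$ | between $\varepsilon^{-2}$ and $2\varepsilon^{-2}$ |
| $t^p$ for $p>2$ | $\Theta_p(\varepsilon^{-p})$ |
| $t+\min\{1,(t-1)_+\}^{1/p}$ for $p>2$ | $\Theta_p(\varepsilon^{-p})$ |
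| $(t-1)_+$, $\;t+\mathbf 1[t>1]$, $\;e^t-1$ | $\infty$ |

A loss is *$D$-doubling* if $f(2t)\le Df(t)$ for all $t$. In that case
$$f(t_1+\dots+t_k)\le D^{\lceil\log k\rceil}\max_i f(t_i). \tag{2}$$
Any loss with $\kappa_f(\varepsilon)<\infty$ is $(2+C_f(1))$-doubling.

Throughout, $\log$ has base 2, and running times count arithmetic operations. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. "With high probability" means with failure probability at most any desired fixed power of $1/m$.

## 4 Theoretical Aspects of Subsampling

Section 4.1 gives the upper bound and Section 4.2 the lower bound. Section 4.3 treats arbitrary weights and derives the classification.

### 4.1 One Sample for All Losses

Given a distribution $q$ on judges, an *$M$-sample* draws $M$ judges independently from $q$. Each draw of a judge $R$ adds $w_e/(Mq_R)$ to $\tilde w_e$ for every $e\in R$.

**Theorem 1.** *There are absolute constants $c,c'$ and a randomized algorithm with the following property. Given only the instance, it computes a distribution $q$ in time $m\log^{O(1)}m$. Let $0<\varepsilon<1$, $D\ge2$, $\kappa\ge1$, and*
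$$M\ \ge\ n\,\nu\,\kappa\,\big(\log(4m/\varepsilon)\big)^{c'\log D}.$$
*Then with high probability, an $M$-sample from $q$ is an $\varepsilon$-sparsifier simultaneously for all $D$-doubling losses $f$ with $\kappa_f(\varepsilon/c)\le\kappa$.*

For example, with unit weights, one panel of $\widetilde O(n/\varepsilon^2)$ races serves every loss in the first row of the table.

**Proof of Theorem 1.** It suffices to obtain error $O(\varepsilon)$ for all $D$-doubling $f$ with $\kappa_f(\varepsilon)\le\kappa$, when $\varepsilon$ is below a small absolute constant. The theorem then follows by rescaling $\varepsilon$. Put $L=\log(4m/\varepsilon)$.

Lemma 1 below partitions $E$ into blocks $B$ and assigns each block a positive integer $n_B$. Define
$$U=\sum_B n_B,\qquad q_R=\frac1U\sum_B n_B\frac{|R\cap B|}{|B|},\qquad k=\frac MU .$$
Lemma 2 shows that the sample is accurate on a finite family of test vectors, which is defined without reference to any loss. Lemma 3 assembles every loss from these vectors. It applies once $k\ge L^3D^2K\kappa$, where $K=L^{O(\log D)}$ comes from Lemma 1. Since $U=O(n\nu\log m)$, our choice of $M$ ensures this. For small $\varepsilon$, the conclusion of Lemma 3 rearranges to $|\widetilde{\mathrm{cost}}_f-\mathrm{cost}_f|=O(\varepsilon)\,\mathrm{cost}_f$. ∎

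Write $V_B$ for the set of candidates that appear in $B$.

**Lemma 1.** *In time $m\log^{O(1)}m$ we can partition $E$ into blocks $B$, each with a center $x^B$, a radius $\tau_B\ge0$ and a positive integer $n_B\le4|B|$, so that the following hold with high probability.*

*(a) $\sum_Bn_B=O(n\nu\log m)$.*

*(b) $|r_e(x^B)|\le\tau_B$ for all $e\in B$.*

*(c) Let $\beta_B=\frac{|B|}{n_B}\max_{e\in B}w_e$. For every $D\ge2$, every $D$-doubling loss $f$ and every $x$, there are reals $\gamma_B$ such that*
$$\sum_B\beta_B\Phi_B\le K\,\mathrm{cost}_f(x),\qquad\text{where }\ \Phi_B=f(\tau_B)+\sum_{a\in V_B}f(x_a-x^B_a-\gamma_B)$$
*and $K=(\log 4m)^{O(\log D)}$.*

Thus a score vector of small cost is close, on average, to shifts of the centers, whichever loss measures cost and closeness. The proof is in Appendix A.1.

For $e\in B$, put $g_e=r_e(x^B)$. Call $h\in\mathbb R^B$ *$s$-simple* if
$$h_e=Q\big(|v_{a_e}-v_{b_e}+g_e|\big),$$
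where $v\in\mathbb R^n$ has at most $s$ nonzero entries and $Q:\mathbb R_{\ge0}\to\{0,\frac1N,\dots,1\}$ is nondecreasing, for some positive integer $N\le s$.

**Lemma 2.** *With high probability, the following holds for every block $B$, every positive integer $s\le n+1/\varepsilon$, and every difference $d$ of two $s$-simple vectors. With $Y=\beta_BsL/k$,*
$$|\langle\tilde w-w,d\rangle|\le O(1)\,\|d\|_\infty\Big(\sqrt{w(\operatorname{supp}d)\,Y}+Y\Big).$$

**Proof of Lemma 2.** We first count the $s$-simple vectors. There are at most $s(n+1)^s$ choices of $N$ and the support of $v$. Since $Q$ is monotone and $B$ is finite, there are reals $t_1,\dots,t_N$ such that $h_e\ge i/N$ exactly when $|v_{a_e}-v_{b_e}+g_e|>t_i$.

So $h$ is determined by the signs of the affine functions $\pm(v_{a_e}-v_{b_e}+g_e)-t_i$. There are at most $2ms$ of these, in at most $2s$ variables. An arrangement of $H$ hyperplanes in $\mathbb R^r$ has at most $(2H+1)^r$ faces. Hence there are at most $s(n+1)^s(4ms+1)^{2s}=2^{O(sL)}$ simple vectors.

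Now fix $d$. The number $\langle\tilde w,d\rangle$ is the mean of $M$ independent copies of $X=q_R^{-1}\sum_{e\in R\cap B}w_ed_e$, and $\mathbb EX=\langle w,d\rangle$. Since $q_R\ge n_B|R\cap B|/(U|B|)$,
$$|X|\le U\beta_B\|d\|_\infty,\qquad \mathbb EX^2\le U\beta_B\|d\|_\infty\,\mathbb E|X|\le U\beta_B\|d\|_\infty^2\,w(\operatorname{supp}d).$$
Bernstein's inequality gives the claimed bound with failure probability $2^{-c_0sL}$, for any desired constant $c_0$. A union bound over $B$, $s$ and pairs of simple vectors finishes the proof. ∎

**Lemma 3.** *Suppose the conclusions of Lemmas 1 and 2 hold, $\varepsilon\le1/4$, and $k\ge L^3D^2K\kappa$. Then for every $x$ and every $D$-doubling loss $f$ with $\kappa_f(\varepsilon)\le\kappa$,*
$$|\widetilde{\mathrm{cost}}_f(x)-\mathrm{cost}_f(x)|\le O(\varepsilon)\big(\mathrm{cost}_f(x)+\widetilde{\mathrm{cost}}_f(x)\big).$$

**Proof of Lemma 3.** Choose the integer $J$ with $\varepsilon\le2^{-J}<2\varepsilon$, so that $2\le J\le L$. For $2\le j\le J$, write $C_j=C_f(2^{-j})$. By Definition 2,
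$$2^{-j}C_j\le\varepsilon^2\kappa. \tag{3}$$
Fix a block $B$. Let $z_a=x_a-x^B_a-\gamma_B$, and let $F_e=f(r_e(x))=f(z_{a_e}-z_{b_e}+g_e)$.

*Layers.* Let $\psi(u)=\min\{1,\max\{0,u-1\}\}$, and let $\theta$ range over the integer powers of 2. Then $F_e=\sum_\theta\theta\,\psi(F_e/\theta)$. Put $A_\theta=\{e\in B:F_e>\theta/4\}$. From now on we sum only over those $\theta$ with $A_\theta\neq\emptyset$, since the other layers vanish. Summing a geometric series gives
$$\sum_\theta\theta\,w(A_\theta)\le8\sum_{e\in B}w_eF_e, \tag{4}$$
and the same holds for $\tilde w$.

*Approximating one layer.* Fix $\theta$ and let $h_e=\psi(F_e/\theta)$. For $2\le j\le J$, let
$$S_j=\{a\in V_B:\ C_jf(z_a)>2^{-j}\theta\}.$$
These sets increase with $j$. Let $F^j_e$ be the value of $F_e$ after all coordinates of $z$ outside $S_j$ are set to zero. Let $h^j_e$ be $\psi(F^j_e/\theta)$ rounded down to a multiple of $2^{-j}$, and put $h^1=0$.

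By (1), zeroing or restoring one coordinate outside $S_j$ multiplies the quantity $f(\cdot)+\theta$ by at most $1+2^{-j}$. A judgment involves two coordinates, so
$$(1+2^{-j})^{-2}\le\frac{F^j_e+\theta}{F_e+\theta}\le(1+2^{-j})^2 .$$
This has two consequences.

- The function $\psi(u)$ is 3-Lipschitz in $\ln(1+u)$. Including the rounding, $\|h^j-h\|_\infty\le7\cdot2^{-j}$.
- If $h^j_e>0$, then $F^j_e>\theta$, so $F_e+\theta>2\theta(4/5)^2>5\theta/4$. Hence $h$ and all the $h^j$ are supported on $A_\theta$.

Both $h^j$ and $h^{j-1}$ are $s_{\theta,j}$-simple for $s_{\theta,j}=|S_j|+2^j$, and $\|h^j-h^{j-1}\|_\infty\le21\cdot2^{-j}$. Apply Lemma 2, followed by the AM–GM inequality and the bound $2^{-j}\le4^{-j}/\varepsilon$. We obtain
$$|\langle\tilde w-w,h^j-h^{j-1}\rangle|\le O(1)\Big(\frac\varepsilon J\,w(A_\theta)+\frac{J4^{-j}}\varepsilon\cdot\frac{\beta_Bs_{\theta,j}L}k\Big). \tag{5}$$

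*Summing the layers.* A candidate $a$ lies in $S_j$ only if $\theta<2^jC_jf(z_a)$. Therefore $\sum_\theta\theta|S_j|\le2^{j+1}C_j\Phi_B$. By (2) and Lemma 1(b), every $F_e$ is at most $D^2\Phi_B$, so $\sum_\theta\theta\le8D^2\Phi_B$. Together these give
$$\sum_\theta\theta\,s_{\theta,j}\le10D^2\,2^jC_j\Phi_B. \tag{6}$$
Multiply (5) by $\theta$ and sum over $\theta$, $j$ and $B$. By (3), (4), (6) and Lemma 1(c), the total is at most
$$O(\varepsilon)\,\mathrm{cost}_f(x)+O\Big(\frac{\varepsilon J^2LD^2\kappa}k\Big)\sum_B\beta_B\Phi_B\ =\ O(\varepsilon)\,\mathrm{cost}_f(x).$$
It remains to account for $h-h^J$. This vector is supported on $A_\theta$ and has entries of magnitude at most $14\varepsilon$. By (4), its total contribution is at most $112\varepsilon\big(\mathrm{cost}_f(x)+\widetilde{\mathrm{cost}}_f(x)\big)$. ∎

### 4.2 A Matching Lower Bound for Every Loss

**Theorem 2.** *Let $f$ be any loss, let $n\ge2$ and $0<\varepsilon\le1/3000$, and put $\kappa=\kappa_f(1500\varepsilon)$. Consider instances with at most $n$ candidates, unit weights, and at most one judgment per pair.*

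*(a) For one such instance, every $\varepsilon$-sparsifier for $f$ has size $\Omega(n\min\{n,\kappa\})$.*

*(b) Any encoding of such instances that determines $\mathrm{cost}_f(x)$ within a factor $1\pm\varepsilon$ for all $x$ uses $\Omega(n\min\{n,\kappa\})$ bits in the worst case.*

**Construction.** Let $\eta=1500\varepsilon$ and $k=\lfloor\min\{n,\kappa\}/2\rfloor$. Since $\kappa\ge\eta^{-2}\ge4$, we have $k\ge1$. Take $\lfloor n/(2k)\rfloor$ disjoint copies of $K_{k,k}$. For each edge with left end $a$ and right end $b$, add the judgment $(a,b,0)$. The resulting set $E$ has $N\ge nk/4$ judgments.

**Proof of Theorem 2.** Both parts follow from Lemma 4 below. For (a), apply it to $u=\mathbf 1-\tilde w$. It shows that at most $N/10$ weights vanish.

For (b), suppose two subsets of $E$ have the same encoding. The difference of their indicator vectors satisfies the hypothesis of the lemma. So the subsets with a given encoding lie in a Hamming ball of radius $N/10$, which has at most $2^{N/2}$ points. Hence there are at least $2^{N/2}$ encodings. ∎

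**Lemma 4.** *If $u\in\mathbb R^E$ satisfies $|\sum_eu_ef(r_e(x))|\le2\varepsilon\sum_ef(r_e(x))$ for all $x$, then $\|u\|_1\le N/10$.*

**Proof of Lemma 4.** Fix $0<\rho\le1/2$ and reals $s,t$ with $I:=f(t+s)-f(t)-f(s)\ne0$. We choose them at the end.

Let $A$ be a set of left candidates and $A'$ a set of right candidates. Write $u(A,A')$ for the sum of $u_e$ over the judgments between them. The expression
$$f\big(r_e(t\mathbf 1_A-s\mathbf 1_{A'})\big)-f\big(r_e(t\mathbf 1_A)\big)-f\big(r_e(-s\mathbf 1_{A'})\big)$$
equals $I$ if $e$ joins $A$ to $A'$, and is zero otherwise. Applying the hypothesis to these three score vectors gives
$$|I|\,|u(A,A')|\le2\varepsilon\Big(k|A|\big(f(t+s)+2f(t)\big)+2Nf(s)\Big). \tag{7}$$
Choosing $A'$ according to the signs of the numbers $u(A,b)$, we can ensure $|u(A,A')|\ge\frac12\sum_b|u(A,b)|$.

Now put each left candidate in $A$ independently with probability $\rho$, so that $\mathbb E\,k|A|=\rho N$. Fix a right candidate $b$. Let $A^*$ be an independent copy of $A$, and let $Z$ be the set of neighbors of $b$ in $A\triangle A^*$. Given $Z$, the difference $u(A,b)-u(A^*,b)$ is a sum of the $u_{ab}$, $a\in Z$, with independent uniform signs. The Khintchine, Cauchy–Schwarz and Jensen inequalities give
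$$\mathbb E|u(A,b)|\ \ge\ \frac1{2\sqrt2}\,\mathbb E\Big(\sum_{a\in Z}u_{ab}^2\Big)^{1/2}\ \ge\ \frac1{2\sqrt2}\,\mathbb E\sum_{a\in Z}\frac{|u_{ab}|}{\sqrt{|Z|}}\ \ge\ \frac{\rho\sum_a|u_{ab}|}{2\sqrt2\sqrt{1+2\rho k}}.$$
The last step uses $\Pr[a\in Z]\ge\rho$ and $\mathbb E\big[|Z|\mid a\in Z\big]\le1+2\rho k$. Taking expectations in (7), we get
$$\frac{\|u\|_1}N\le12\,\varepsilon\lambda\sqrt{1+2\rho k},\qquad\lambda=\frac{f(t+s)+2f(t)+2f(s)/\rho}{|I|}. \tag{8}$$

Since $k<\kappa_f(\eta)$, there is a $\delta\in[\eta,1]$ such that $C:=\eta^2k/\delta$ is less than $C_f(\delta)$. There are two cases.

- **$C\le2$.** Then $k\le2/\eta^2$. Take any $t$ with $f(t)>0$, and set $s=-t$ and $\rho=1/2$. Then $\lambda=3$ and $\sqrt{1+2\rho k}\le\sqrt3/\eta$.
- **$C>2$.** Take $s,t$ that violate (1) for this $\delta$ and $C$. Then $I>\delta f(t)+\frac C2f(s)$. Set $\rho=\delta/C$. The numerator of $\lambda$ is at most $I+3f(t)+3Cf(s)/\delta\le7I/\delta$, so $\lambda\le7/\delta$. Also $\rho k=\delta^2/\eta^2\ge1$, so $\sqrt{1+2\rho k}\le\sqrt3\,\delta/\eta$.

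In both cases the bound in (8) is at most $84\sqrt3\,\varepsilon/\eta<1/10$. ∎

### 4.3 Arbitrary Weights and the Classification

Theorem 1 must depend on $\nu$, even for two candidates. Consider the judgments $(1,2,16^i)$ with weights $16^{-i}$, and the losses $f_j(t)=\min\{t^2/16^j,16^j\}$, for $1\le i,j\le m$. All these losses belong to the first row of the table.

At $x=0$, judgment $i$ contributes $16^{-|i-j|}$ to the cost under $f_j$, so each cost lies in $[1,17/15]$. A simultaneous $\frac12$-sparsifier therefore multiplies no weight by more than $1.7$. If it dropped judgment $j$, its cost under $f_j$ would be at most $1.7\cdot\frac2{15}<\frac12$. So it keeps all $m=\nu$ judgments.

When the loss is known, the dependence on $\nu$ and $m$ disappears.

**Theorem 3.** *There is an absolute constant $c$ such that the following holds. Let $f$ be a loss and $0<\varepsilon<1$, with $\kappa=\kappa_f(\varepsilon/c)<\infty$. Put $D=2+C_f(1)$. Every instance with $n$ candidates has an $\varepsilon$-sparsifier for $f$ of size $n\kappa\,(\log(2n\kappa))^{O(\log D)}$.*

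The proof is in Appendix A.2. Theorems 2 and 3 immediately give the classification.

**Corollary 4.** *Every loss $f$ falls into exactly one of two cases.*

- *$C_f(\delta)<\infty$ for all $\delta$. Then for every fixed $\varepsilon>0$, all instances have $\varepsilon$-sparsifiers of size $n\,\mathrm{polylog}(n)$.*
- *$C_f(\delta)=\infty$ for some $\delta$. Then for some fixed $\varepsilon>0$, sparsifiers need $\Omega(n^2)$ judgments in the worst case, and arbitrary summaries need $\Omega(n^2)$ bits.*

This boundary differs from the computational one. The loss $\sqrt t$ is NP-hard to optimize [1] but falls in the first case. The loss $(t-1)_+$ gives a linear program but falls in the second.

## 5 Related Work

**Sparsifying regression objectives.** The subsampling theorem of [1] uses Lewis weights [3]. The closest general result is [2], which obtains size $\widetilde O(n/\varepsilon^2)$ for arbitrary design matrices. It assumes that $\sqrt f$ is "auto-Lipschitz" and grows at least polynomially, and in general its size depends on the range of objective values to be preserved. For $\min\{t^2,1\}$ it obtains $n^{1+o(1)}$ terms under boundedness assumptions. For arbitrary matrices, $t^p$ with $p>2$ needs $\Omega(n^{p/2})$ terms (see [2]), so Theorem 1 has no analogue there. On the losses that [2, 3] already handle in nearly-linear size, our gain is that one sample serves them all. We do not improve their logarithmic factors.

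**Graphs and codes.** Sampling inside the pieces of an expander decomposition is due to Spielman and Teng [4]. Sparsifiers for $\ell_p$ objectives on graphs are studied in [5, 6]. Butti and Živný [7] give a linear-versus-quadratic dichotomy for binary predicates on finite domains. Brakensiek and Guruswami [8] bound the sparsifier size of a Boolean code by its non-redundancy. Khanna, Putterman and Sudan have since developed a theory for real-valued codes, which we know through the account in [9, §6.1]. We know of no result in this line that evaluates the size for general QRJA losses.

**Simultaneous coresets.** Coresets that serve a family of objectives have been built for clustering, over a range of exponents [10] and over ordered weights [11].

**Borrowed ideas.** Inequality (1) is a form of the hypothesis of the Brezis–Lieb lemma [12], and its version for powers is standard in work on clustering coresets. Lemma 4 follows the idea of the entropy-loss bound for extractors [13]. For cuts, an $\Omega(n/\varepsilon^2)$ sketching lower bound appears in [14]. Appendix A.2 adapts one-dimensional batching [15] and the contraction of heavy edges [16].

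## 6 Conclusion

The number of judgments that a QRJA rule needs is governed by how well its loss satisfies inequality (1). For polynomially bounded weights, one distribution over judges attains this number for every rule, up to polylogarithmic factors and a constant factor in the accuracy. The judges can therefore be chosen first.

The exponent of our polylogarithmic factor grows with the doubling constant of the loss, and we have not evaluated the sampler experimentally. It remains open whether every loss in the first case of Corollary 4 admits sparsifiers of size $O_{f,\varepsilon}(n)$.

## A Missing Proofs in Section 4

### A.1 Proof of Lemma 1

We use the following result of Saranurak and Wang [17, Theorems 1.2 and 4.1]. Given a multigraph with $m$ edges and a parameter $\phi$, one can partition its vertices in time $\widetilde O(m/\phi)$ so that, with high probability, every part induces a subgraph of conductance at least $\phi$ and only $\widetilde O(\phi m)$ edges join different parts.

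Take $\phi=1/\log^{O(1)}m$ and apply Cheeger's inequality. We obtain vertex-disjoint connected subgraphs, called *pieces*, that together contain at least half of the edges. In each piece, the lazy random walk $P$ with stationary distribution $\pi$ satisfies
$$P^T(u,v)\ge\pi(v)/2\quad\text{for all }u,v,$$
for some $T=\log^{O(1)}m$. On a graph with $m'<m$ edges, we run the algorithm on $\lceil m/m'\rceil$ disjoint copies and keep the copy with the fewest cut edges. The failure probability then stays polynomially small in $m$. We discard pieces without edges and write $|H|$ for the number of edges in a piece $H$.

A *bridge* from $u$ to $v$ is a $T$-step lazy walk from $u$, conditioned to end at $v$. If $u$ and $v$ are drawn independently from $\pi$, the law of the bridge is at most twice the law of a stationary walk. Hence
$$\text{each edge of }H\text{ is traversed at most }T/|H|\text{ times in expectation.} \tag{9}$$

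We first find a center that does not depend on the loss.

**Lemma 5.** *For a piece $H$ whose edges are judgments, we can compute $\hat x$ and $\tau\ge0$ in time $|H|\log^{O(1)}m$ such that at least half of the $e\in H$ satisfy $|r_e(\hat x)|\le\tau$. With high probability, for every $x$, at least $|H|/(20T)$ of the $e\in H$ satisfy $|r_e(x)|\ge\tau/(3T)$.*

**Proof of Lemma 5.** One trial draws $u\sim\pi$ and a bridge from $u$ to every vertex $v$. The bridges need not be independent. Define $\hat x_v$ by starting from the value $0$ at $u$ and following the judgments along the bridge to $v$ as if they were exact. Let $\tau$ be the $\lceil|H|/2\rceil$-th smallest value of $|r_e(\hat x)|$. We run $O(\log m)$ trials and keep the one with the smallest $\tau$.

To implement a trial, compute $P^i(u,\cdot)$ for all $i\le T$. For each reachable pair $(v,i)$ with $i\ge1$, sample the last step of the walk conditioned on being at $v$ at time $i$. Following these steps backward from $(v,T)$ gives a bridge. All the values $\hat x_v$ are then found by dynamic programming in $O(T|H|)$ time.

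Let $\sigma(x)$ be the $\lceil|H|/(20T)\rceil$-th largest value of $|r_e(x)|$ on $H$. This is a minimum of finitely many nonnegative polyhedral convex functions, so it has a minimizer $x^*$. Call an edge *bad* if $|r_e(x^*)|>\sigma(x^*)$. Fewer than $|H|/(20T)$ edges are bad. Call a vertex *bad* if its bridge uses a bad edge.

By (9), the bad vertices have expected $\pi$-mass at most $1/20$. So with probability at least $1/2$, their mass is at most $1/10$, and they touch at most $|H|/5$ edges. Every other vertex satisfies $|\hat x_v-(x^*_v-x^*_u)|\le T\sigma(x^*)$. In that event, at least $3|H|/4$ edges satisfy $|r_e(\hat x)|\le(2T+1)\sigma(x^*)$.

Hence, with high probability, the best trial has $\tau\le3T\sigma(x^*)\le3T\sigma(x)$ for every $x$. ∎

**Proof of Lemma 1.** Form a multigraph with one copy of the candidates for each of the $\nu$ weight intervals. Place each judgment in the copy that matches its weight, and omit isolated vertices. Repeat the following round until every judgment lies in a block.

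1. Find pieces $H$ among the unassigned judgments.
2. In each $H$, compute $(\hat x,\tau)$ by Lemma 5, and select the judgments with $|r_e(\hat x)|\le\tau$.
3. Find pieces $G$ among the selected judgments. Each $G$ is connected, so it lies in a single $H$.
4. For each $G$, let $n_B$ be its number of vertices. Let the block $B$ consist of the edges of $G$ whose ends both have degree at least $|G|/(2n_B)$ in $G$. Set $x^B=\hat x$ and $\tau_B=\tau$.

Each step retains at least half of the judgments, so there are $O(\log m)$ rounds. In each round the numbers $n_B$ sum to at most $n\nu$. This proves (a) and the running time. Property (b) holds by construction, and $n_B\le2|G|\le4|B|$.

For (c), fix $f$ and $x$, and let $\Gamma=D^{\lceil\log 3T\rceil}$. Lemma 5 and (2) give
$$|H|\,f(\tau)\le20\,T\,\Gamma\sum_{e\in H}f(r_e(x)). \tag{10}$$
Fix $G\subseteq H$ and let $z=x-\hat x$. For $e\in G$ we have $z_{a_e}-z_{b_e}=r_e(x)-r_e(\hat x)$. Therefore $f(z_{a_e}-z_{b_e})\le D\big(f(r_e(x))+f(\tau)\big)$.

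Apply (2) along a random bridge in $G$, and then (9). With $\pi$ the stationary distribution of $G$,
$$\mathbb E_{u,v\sim\pi}\,f(z_v-z_u)\le\frac{\Gamma TD}{|G|}\sum_{e\in G}\big(f(r_e(x))+f(\tau)\big).$$
Choose $u$ whose conditional expectation is at most this bound, and set $\gamma_B=z_u$. Every $a\in V_B$ has $\pi(a)\ge1/(4n_B)$, so
$$\frac{|B|}{n_B}\,\Phi_B\le5\,\Gamma TD\sum_{e\in G}\big(f(r_e(x))+f(\tau)\big).$$
Summing over the pieces $G\subseteq H$ and using (10) gives at most $O(\Gamma^2T^2D)\sum_{e\in H}f(r_e(x))$. The weights within $H$ differ by at most a factor of 2, and each judgment lies in at most one $H$ per round. Thus (c) holds with $K=O(\Gamma^2T^2D\log m)=(\log4m)^{O(\log D)}$. ∎

### A.2 Proof of Theorem 3

It suffices to obtain error $O(\varepsilon)$ for small $\varepsilon$, with $\kappa=\kappa_f(\varepsilon)$. Let $C=C_f(\varepsilon)$. The numbers $C$, $D$ and $1/\varepsilon$ are all $O(\kappa)$. Applying (1) in both directions gives
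$$|f(t+s)-f(t)|\le\varepsilon\min\{f(t),f(t+s)\}+Cf(s). \tag{11}$$

**Step 1: reducing to $m\le(2n\kappa)^{O(1)}$.** We treat each pair of candidates separately. Orient its judgments alike and scale their total weight to 1. Their cost is $F(u)=\sum_ew_ef(u-y_e)$, where $u$ is the score difference.

By (2), $\sum_ew_eF(y_e)\le2DF(u)$ for all $u$. Translate so that the $y_e$ with the smallest $F(y_e)$ is $0$, and let $\mu=F(0)$. Then for all $u$,
$$\mu\le2DF(u),\qquad f(u)\le D(F(u)+\mu)\le3D^2F(u).$$
Let $\rho=3D^2C/\varepsilon$. Call $e$ *far* if $f(y_e)>\rho\mu$, and *near* otherwise.

The far judgments have total weight at most $1/\rho$. If there are any, replace them by the one with the largest $f(y_e)$, weighted so as to preserve $P=\sum_{e\text{ far}}w_ef(y_e)$. Its new weight is also at most $1/\rho$. By (11), the old far cost differs from $P$ by at most $\varepsilon F(u)+Cf(u)/\rho\le2\varepsilon F(u)$. The new far cost differs from $P$ by at most $\varepsilon P+\varepsilon F(u)$. So the change is $O(\varepsilon)F(u)$.

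A near judgment satisfies $f(u-y_e)\le D(f(u)+\rho\mu)\le3D^2\rho F(u)$. The function $y\mapsto f(u-y)$ is monotone on each side of $u$, so its total variation over the near points is at most $6D^2\rho F(u)$.

Sort the near judgments by $y_e$. Cut their weight into $\lceil6D^2\rho/\varepsilon\rceil$ equal consecutive portions, splitting judgments where necessary. Move each portion onto one of its own judgments. This changes the cost by at most $\varepsilon F(u)$ and leaves $\kappa^{O(1)}$ judgments on the pair.

**Step 2: removing the dependence on the weights.** Let $\mathcal F$ be a maximum-weight spanning forest of the reduced instance. Translate the scores so that $y_e=0$ on $\mathcal F$. Set
$$\Gamma=D^{\lceil\log2n\rceil},\qquad\Lambda=10m^2C\Gamma/\varepsilon,\qquad E_i=\{e\notin\mathcal F:\Lambda^i\le w_e<\Lambda^{i+1}\}.$$
Let $\mathcal P_i$ be the partition of the candidates into components of the forest edges of weight at least $\Lambda^i$. *Contract* each $e\in E_i$ by replacing its ends with fixed representatives of their parts in $\mathcal P_{i+2}$.

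By maximality of $\mathcal F$, both ends of each $e\in E_i$ lie in one part of $\mathcal P_i$. So the contracted judgments of $E_i$ that are not loops involve at most $n_i=2(|\mathcal P_{i+2}|-|\mathcal P_i|)$ candidates, and $\sum_in_i\le4n$. We define the new weights as follows.

- Keep $\mathcal F$ unchanged.
- For each $i$, apply Theorem 1 with error $O(\varepsilon)$ to the contracted non-loops of $E_i$, treating each judgment as its own judge. Here $\nu=O(\log\Lambda)$. Since $U\le4m$, every sampling probability is at least $1/(4m^2)$, so the sampled weights total at most $4m^2\Lambda^{i+1}$.
- The loops of all the $E_i$ together contribute the constant $\sum w_ef(y_e)$. Keep only the largest term, and scale its weight by a factor of at most $m$ to preserve this constant. If the constant is zero, keep no loop.

The contracted cost is preserved within a factor $1\pm O(\varepsilon)$. The size is $n\kappa(\log(2n\kappa))^{O(\log D)}$, because $\log\Lambda=O(\log D\cdot\log(2n\kappa))$.

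It remains to undo the contraction. For $e\in E_i$, contraction changes $r_e(x)$ by a signed sum of at most $2n$ residuals of forest edges of weight at least $\Lambda^{i+2}$. By (2) and (11), it changes $f(r_e(x))$ by at most
$$\varepsilon f(r_e(x))+C\,\Gamma\sum_{g\in\mathcal F:\ w_g\ge\Lambda^{i+2}}f(r_g(x)).$$
Under both the old and the new weights, $E_i$ has total weight at most $5m^2\Lambda^{i+1}$. When we take the weighted sum over all $e$, the coefficient of $f(r_g(x))$ is therefore at most $10m^2C\Gamma w_g/\Lambda=\varepsilon w_g$. So under either weighting, contraction changes the cost by a fraction of at most $\varepsilon$. The new weights thus form an $O(\varepsilon)$-sparsifier. ∎
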